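# Betti Numbers as Capacity: On Distribution-Free Generalization Bounds for Homology and Data Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topological model of a dataset is a union of neighborhoods of its points, and it generalizes when further data leave its homology unchanged. This paper proves that the Betti numbers of the model govern its generalization. For arbitrary open neighborhoods in an arbitrary topological space, and for every distribution, the $n$-th point creates or destroys on average at most $(2+o(1))(p+2)^2B/n$ homology classes of degree at most $p$. Here $B$ is the largest expected sum $\beta_0+\dots+\beta_p$ over samples of at most $n$ points. Hence the expected change tends to zero if and only if the expected Betti numbers grow sublinearly. We also obtain a data-dependent confidence bound, a characterization of the models that generalize uniformly over all distributions, and the corresponding criterion for persistence diagrams. All of these rest on an analogue, for Betti numbers, of Markov's inequality for polynomials, whose constant is asymptotically optimal.

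**Keywords:** Data Clustering, Betti Numbers, Persistent Homology, Generalization Bounds, Markov's Inequality

## 1. Introduction

In supervised learning, generalization is governed by capacity. Empirical risks converge uniformly if and only if the expected entropy of the model class on $n$ points is $o(n)$. The convergence is uniform over distributions exactly when the growth function is polynomial [2, 3]. Data Clustering (DC) and Hierarchical Clustering (HC) have no labels, so it is less clear what their risk and capacity should be.

Vaz, de Mello and Grossi [1] proposed a topological answer. They model a dataset by the union of neighborhoods of its points. They call the model consistent when the inclusion of new data induces isomorphisms on homology, so that clusters, holes and voids are preserved. Their Coarse-Refinement dilemma says that fine neighborhoods overfit in this sense, while coarse ones lose information. They suggest that Betti numbers which vary slowly with the sample size should indicate consistency. Their bounds, however, assume that the Betti numbers form a martingale, which forces the expected Betti numbers to be constant.

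We prove a precise form of their suggestion, and its converse, without this assumption. Let $B_p(n)$ be the expected value of $\beta_0+\dots+\beta_p$ for the model on $n$ points. Let $R_p(n)$ be the expected number of classes of degree at most $p$ that the $n$-th point creates or destroys. For $n>2(p+2)^2$ we show that

$$R_p(n)\le \frac{2(p+2)^2}{n-2(p+2)^2}\,\max_{m\le n}B_p(m). \tag{1}$$

No metric, ambient dimension, density or good-cover condition is involved. Nothing is assumed about homology in degrees above $p$.

The difficulty is that one class may depend on the whole sample. If $n$ neighborhoods form a ring, then $\beta_0=\beta_1=1$, and yet every point is essential. One could also imagine that each new point creates a class which the next point destroys, while the Betti numbers stay small. Inequality (1) says that such instability always shows up as a large Betti number at some sample size $m\le n$.

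The **main contributions** are:

- i) a deterministic Markov inequality for Betti numbers (Theorem 4), with an asymptotically optimal constant (Theorem 9);
- ii) the bound (1), together with the equivalence of $R_p(n)\to0$ and $B_p(n)=o(n)$, in a form that also covers DBSCAN (Theorem 5 and Corollary 2);
- iii) a confidence bound that depends only on the observed data (Theorem 6);
- iv) a dichotomy between bounded and at least linear growth of Betti numbers, which decides uniform generalization (Theorem 7);
- v) the criterion that persistence diagrams generalize in the 1-Wasserstein distance exactly when the expected total persistence is sublinear (Theorem 8).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the deterministic inequality, which Sections 5 and 6 apply to DC and HC. Section 7 contains examples and Section 8 concludes. Three proofs are deferred to Appendix B.

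## 2. Related work

Kleinberg [4] studied clustering through axioms, and Carlsson and Mémoli [5] proved the stability and convergence of single linkage. For higher homology, the familiar guarantees rely on geometry. They include recovery of manifolds of positive reach [6], bottleneck convergence under lower bounds on the mass of balls [7], and Wasserstein stability under displacement of points [8]. The effect of adding one point is central to stabilization theory, where it is controlled by spatial locality in Euclidean space (see [9]). The present bounds use the Betti numbers in place of such hypotheses.

Our probabilistic step is the classical leave-one-out symmetry, which underlies the Good–Turing estimate [10] and the analysis of random incremental constructions [11]. In those settings each object is defined by a bounded number of points, so counting the objects also counts the essential points. Homology classes have no bounded defining sets.

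In combinatorial topology, Bagchi and Datta [12] use Morse inequalities averaged over vertex orders to bound Betti numbers by the homology of links. Remark 2 gives an inequality in the opposite direction. Bounds on the Betti numbers of all intersections in a family of subsets of $\mathbb R^D$ are known to bound its Helly number [13]. Bin [14] showed that the low-degree Betti numbers of intersections can grow at any prescribed rate. Theorem 7 shows that this is impossible for unions.

Several tools are borrowed. Bounding sensitivity by symmetrization and Markov's inequality is the method of Nisan and Szegedy [15] for Boolean functions. The Koszul complex in Lemma 2 is a case of the Eisenbud–Schreyer construction of pure resolutions [16], for which Fløystad [17] gave squarefree versions. Deriving numerical inequalities by pairing with such complexes is an idea from Boij–Söderberg theory [16, 18]. Theorem 6 uses the forward and reverse martingale argument of [19]. Theorem 8 uses a known bound for the Wasserstein distance in terms of kernels and cokernels [8, 20, 21]. The new step is Lemma 2, which bounds the kernels and cokernels of all one-point inclusions by average Betti numbers.

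## 3. Formulating generalization for the Data Clustering problem

Homology is singular, with coefficients in a fixed field $\mathbb F$, and $\beta_{\le p}=\beta_0+\dots+\beta_p$. Data lie in a measurable space $\mathcal X$, and $\Omega$ is any topological space.

**Definition 1 (Neighborhood model).** A *neighborhood map of order $k$* assigns an open, possibly empty, set $\eta(x_1,\dots,x_s)\subseteq\Omega$ to each unordered tuple of data points with $1\le s\le k$. For a finite sample $(X_v)_{v\in V}$ and $A\subseteq V$, put

$$\mathcal N(A)=\bigcup_{\tau\subseteq A,\ 1\le|\tau|\le k}\eta(X_\tau).$$

For a sequence $X_1,X_2,\dots$, write $\mathcal N_n=\mathcal N(\{1,\dots,n\})$. Thus $\mathcal N_0=\varnothing$.

**Remark 1.** Order one gives unions of open neighborhoods of the points, such as balls. It also covers every simplicial complex $K$ on the vertex set $\mathcal X$, including the Vietoris–Rips complex of any metric space. Take $\Omega=|K|$ and let $\eta(x)$ be the open star of $x$. Then $\mathcal N(A)$ deformation retracts onto the subcomplex induced by the sample.

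DBSCAN [22] with radius $r$ and density threshold $k$ has order $k$. To a $k$-tuple, assign the union of the Vietoris–Rips stars of those members that lie within distance $r$ of all the others. The resulting model retracts onto the complex induced by the core points.

For $Y'\subseteq Y$, let $g_j:H_j(Y')\to H_j(Y)$ be the induced map, and define

$$\Delta_p(Y',Y)=\sum_{j=0}^p\big(\dim\ker g_j+\dim\operatorname{coker}g_j\big).$$

This integer vanishes exactly when $g_0,\dots,g_p$ are isomorphisms. Moreover,

$$|\beta_{\le p}(Y)-\beta_{\le p}(Y')|\le\Delta_p(Y',Y). \tag{2}$$

**Definition 2 (Homological risk and capacity).** For a random sequence of data, set

$$R_p(n)=\mathbb E\,\Delta_p(\mathcal N_{n-1},\mathcal N_n),\qquad B_p(n)=\mathbb E\,\beta_{\le p}(\mathcal N_n).$$

Throughout, $\beta_{\le p}(\mathcal N(A))$ is assumed finite, and the dimensions and distances that we average are assumed measurable.

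The proofs use only one property of neighborhood models: chains of low degree depend on few points.

**Definition 3 (Supported complex).** A *supported complex* on $V$ is a chain complex $C$ of vector spaces in degrees $\ge0$, together with a decomposition $C=\bigoplus_{\sigma\subseteq V}C_\sigma$ into graded subspaces, such that every $C(A)=\bigoplus_{\sigma\subseteq A}C_\sigma$ is a subcomplex. It is *$d$-local up to degree $j$* if $C_\sigma$ vanishes in degrees $\le j$ whenever $|\sigma|>d$.

**Lemma 1.** *A model of order $k$ has a supported complex with $H_*(C(A))\cong H_*(\mathcal N(A))$, naturally in $A$, which is $k(j+1)$-local up to degree $j$ for every $j$.*

*Proof.* Take the total Mayer–Vietoris complex of the open sets $\eta(X_\tau)$. It has one summand for each nonempty set $I$ of indices $\tau$, namely the singular chains of $\bigcap_{\tau\in I}\eta(X_\tau)$, shifted up by $|I|-1$. Assign this summand to $\sigma=\bigcup_{\tau\in I}\tau$. A summand that meets degree $j$ has $|I|\le j+1$, so $|\sigma|\le k(j+1)$.

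For each singular simplex, the sets $I$ in whose summands it occurs are the faces of a full simplex. Hence $C(A)$ maps quasi-isomorphically onto the singular chains subordinate to the cover of $\mathcal N(A)$. These compute $H_*(\mathcal N(A))$ by [23, Proposition 2.21]. Both maps are natural in $A$. ∎

## 4. A Markov inequality for homology groups

For a simplicial complex of dimension less than $d$, the average Euler characteristic of the induced subcomplexes on $m$ vertices is a polynomial in $m$ of degree at most $d$. Lagrange interpolation then expresses its last increment through $d+1$ of its values. This does not control homology, because births and deaths cancel and the dimension of a model is usually unbounded. The next lemma turns the interpolation formula into an inequality that has neither defect.

Let $|V|=n$ and $d\ge1$. Fix integers $u_0=0$ and $2\le u_1<\dots<u_d\le n$. Let $L_0,\dots,L_d$ be the Lagrange basis polynomials for these nodes, and put

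$$a_0=1-L_0(1),\qquad a_i=|L_i(1)|\quad(1\le i\le d).$$

Note that $L_0(1)=\prod_{i\ge1}(1-1/u_i)$ lies in $(0,1)$.

For a supported complex $C$, let $b_j(m)$ be the average of $\dim H_j(C(A))$ over the sets $A\subseteq V$ of size $m$. Let $\kappa_j(v)$ and $\gamma_j(v)$ be the dimensions of the kernel and cokernel of $H_j(C(V\setminus v))\to H_j(C(V))$. All three quantities are zero for $j<0$.

**Lemma 2 (Homological interpolation).** *If $C$ is $d$-local up to degree $j$, then*

$$\frac1n\sum_{v\in V}\kappa_{j-1}(v)\le\sum_{i=1}^d a_i\,b_{j-i}(n-u_i), \tag{3}$$

$$\frac1n\sum_{v\in V}\big(\kappa_{j-1}(v)+\gamma_j(v)\big)\le\sum_{i=0}^d a_i\,b_{j-i}(n-u_i). \tag{4}$$

*Proof.* Extending scalars changes no dimension, so assume that $\mathbb F$ is algebraically closed. We will combine all the $C(A)$ into one complex, using coefficients that are acyclic unless $n-|A|$ belongs to $S=\{0,1,u_1,\dots,u_d\}$.

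*Step 1: the coefficients.* Let $Z=\{0,\dots,n\}\setminus S$, so that $|Z|=n-d-1$. Let $Y=(\mathbf P^1)^Z$, with coordinates $(y_z:y'_z)$ for $z\in Z$. If $Z$ is empty, then $Y$ is a point. Choose distinct scalars $t_v$, $v\in V$, and define sections of $\mathcal O(1,\dots,1)$ by

$$s_v=\prod_{z\in Z}(y_z-t_vy'_z).$$

Each coordinate of a point of $Y$ annihilates at most one $s_v$. Therefore any $n-d$ of these sections have no common zero.

For $0\le u\le n$, let $\mathcal L_u$ be the line bundle of degree $z-u-1$ on the factor indexed by $z$. The cohomology of $\mathcal O(z-u-1)$ on $\mathbf P^1$ has dimension $|z-u|$. It lies in degree 0 if $z>u$ and in degree 1 if $z<u$ [24, III.5.1]. By the Künneth formula, the cohomology of $\mathcal L_u$ has dimension

$$h(u)=\prod_{z\in Z}|z-u|$$

and lies in degree $\#\{z\in Z:z<u\}$.

Fix a finite affine open cover of $Y$. Let $\Gamma_u$ be the alternating Čech complex of $\mathcal L_u$, which computes this cohomology [24, III.4.5]. Regard it as a bounded chain complex in degrees $\le0$, and let $\Gamma_u[u]$ be its shift up by $u$. The homology of $\Gamma_u[u]$ lies in degree $\#\{u'\in S:u'<u\}$. In particular:

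- $\Gamma_u[u]$ is acyclic for $u\in Z$;
- for $i\ge1$, the homology of $\Gamma_{u_i}[u_i]$ lies in degree $i+1$;
- no $\Gamma_u[u]$ has homology in negative degrees.

Multiplication by the sections $s_v$ gives commuting chain maps $\Gamma_u\to\Gamma_{u-1}$. Let

$$T=\bigoplus_{D\subseteq V}C(V\setminus D)\otimes\Gamma_{|D|}\big[|D|\big]$$

be the total complex of the commutative cube whose map from $D$ to $D\setminus v$ is the inclusion tensored with $s_v$.

*Step 2: $H_j(T)=0$.* Filter $T$ by the degree $q$ in $C$. Only finitely many $q$ contribute to each total degree. The graded pieces are

$$\bigoplus_{\sigma\subseteq V}(C_\sigma)_q\otimes E_\sigma,\qquad E_\sigma=\bigoplus_{D\subseteq V\setminus\sigma}\Gamma_{|D|}\big[|D|\big],$$

with $(C_\sigma)_q$ placed in degree $q$. Filtering by $|D|$ shows that $E_\sigma$ has no homology in negative degrees. So the pieces with $q>j$ have no homology in degree $j$.

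If $q\le j$, only sets with $|\sigma|\le d$ occur. For such $\sigma$, the sections $s_v$ with $v\notin\sigma$ have no common zero. Their Koszul complex, twisted by $\mathcal L_0$, is then an exact complex of coherent sheaves. It remains exact on taking sections over affine open sets. Its total Čech complex, which is $E_\sigma$, is therefore acyclic. Thus no graded piece has homology in degree $j$, and $H_j(T)=0$.

*Step 3: one-point deletions.* Let $T'\subseteq T$ be the subcomplex with $|D|\le1$. By Step 2, $H_{j+1}(T/T')$ surjects onto $H_j(T')$. Filtering $T/T'$ by $|D|$ and using Step 1 gives

$$\dim H_j(T')\le\sum_{i=1}^d\binom n{u_i}h(u_i)\,b_{j-i}(n-u_i). \tag{5}$$

The complexes $\Gamma_0$ and $\Gamma_1$ have homology only in degree 0. Call these homology spaces $G_0$ and $G_1$, and define $\psi:G_1^V\to G_0$ by $\psi((w_v)_v)=\sum_v s_vw_v$. The complex $T'$ is the mapping cone of a chain map which induces on $H_q$ the composite

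$$\varphi_q:\ \bigoplus_vH_q(C(V\setminus v))\otimes G_1\xrightarrow{\ \iota_q\ }H_q(C(V))\otimes G_1^V\xrightarrow{\ 1\otimes\psi\ }H_q(C(V))\otimes G_0 .$$

Here $\iota_q$ is the direct sum over $v$ of the maps induced by inclusion. Hence

$$\dim H_j(T')=\dim\ker\varphi_{j-1}+\dim\operatorname{coker}\varphi_j. \tag{6}$$

Apply (5) and (6) first with $j=0$ to the complex $C=C_\varnothing=\mathbb F$, concentrated in degree 0. The right side of (5) vanishes, so $\psi$ is surjective. Thus $\dim\ker\psi=nh(1)-h(0)$.

Return to the given $C$. We have $\ker\iota_{j-1}\subseteq\ker\varphi_{j-1}$, and the sequence $\ker(1\otimes\psi)\to\operatorname{coker}\iota_j\to\operatorname{coker}\varphi_j$ is exact. Consequently,

$$h(1)\sum_v\kappa_{j-1}(v)\le\dim\ker\varphi_{j-1}, \tag{7}$$

$$h(1)\sum_v\gamma_j(v)\le\dim\operatorname{coker}\varphi_j+\big(nh(1)-h(0)\big)b_j(n). \tag{8}$$

*Step 4: the weights.* For $u\in S$ we have $h(u)\prod_{u'\in S\setminus u}|u-u'|=u!\,(n-u)!$. So, for $0\le i\le d$,

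$$\frac{\binom n{u_i}h(u_i)}{nh(1)}=\prod_{0\le l\le d,\ l\ne i}\frac{|1-u_l|}{|u_i-u_l|}=|L_i(1)|.$$

After division by $nh(1)$, relations (5)–(7) give (3), and relations (5)–(8) give (4). ∎

For an integer $\ell>2d^2$, write

$$c(d,\ell)=\frac{2d^2}{\ell-2d^2}.$$

**Lemma 3.** *The nodes can be chosen, depending only on $d$ and $\ell$, so that $u_d\le\ell$ and $a_0+\dots+a_d\le c(d,\ell)$.*

The proof is in Appendix B.

**Theorem 4 (Homological Markov inequality).** *Consider a model of order $k$ on any sample of size $n$. Let $d=k(p+2)$ and $2d^2<\ell\le n$. Let $b_{\le p}(m)$ be the average of $\beta_{\le p}(\mathcal N(A))$ over subsamples of size $m$. With the nodes of Lemma 3,*

$$\frac1n\sum_{v\in V}\Delta_p\big(\mathcal N(V\setminus v),\mathcal N(V)\big)\le\sum_{i=0}^da_i\,b_{\le p}(n-u_i)\le c(d,\ell)\max_{n-\ell\le m\le n}b_{\le p}(m). \tag{9}$$

*Proof.* The complex of Lemma 1 is $d$-local up to degree $p+1$. Add (4) for $j=0,\dots,p$ and (3) for $j=p+1$. The left sides sum to the left side of (9). On the right, each $a_i$ multiplies a sum of terms $b_q(n-u_i)$ with distinct $q\le p$. This proves the first inequality, and Lemma 3 gives the second. ∎

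In the limit, the inequality takes the same form as Markov's inequality on $[0,1]$.

**Corollary 1.** *Let $(U_v)_{v\in V}$ be a finite family of open sets, and put $U_A=\bigcup_{v\in A}U_v$. Let $V_t$ contain each element of $V$ independently with probability $t$. Then*

$$\sum_{v\in V}\Delta_p(U_{V\setminus v},U_V)\le2(p+2)^2\max_{0\le t\le1}\mathbb E\,\beta_{\le p}(U_{V_t}). \tag{10}$$

*Proof.* Pad the family with empty sets until it has $n$ members, and apply (9) with $k=1$ and $\ell=n$. Multiply by $n$ and let $n\to\infty$. The intersection of $V$ with a uniform $m$-subset is within $o(1)$ of $V_{m/n}$ in total variation, uniformly in $m$. ∎

**Remark 2.** For a finite simplicial complex $K$, excision gives $\tilde\beta_{j-1}(\operatorname{lk}v)=\kappa_{j-1}(v)+\gamma_j(v)$. So (10) reverses the averaged Morse inequalities:

$$\sum_v\sum_{j<p}\tilde\beta_j(\operatorname{lk}v)\le2(p+2)^2\max_t\mathbb E\,\beta_{\le p}(K[V_t]),$$

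whatever the dimension of $K$.

## 5. Generalization bounds from Betti numbers

From now on $d=k(p+2)$.

**Theorem 5 (DC generalization bound).** *Let $X_1,X_2,\dots$ be i.i.d., or merely exchangeable. For $2d^2<\ell\le n$,*

$$R_p(n)\le c(d,\ell)\max_{n-\ell\le m\le n}B_p(m).$$

*The same quantity bounds the probability that $H_j(\mathcal N_{n-1})\to H_j(\mathcal N_n)$ fails to be an isomorphism for some $j\le p$. Conversely, $B_p(n)\le\sum_{m=1}^nR_p(m)$ for every $n$.*

*Proof.* Take expectations in the first inequality of (9). By exchangeability, the left side becomes $R_p(n)$ and $b_{\le p}(m)$ becomes $B_p(m)$. Now apply Lemma 3. A failure of isomorphism means that $\Delta_p\ge1$, which gives the probability bound. The converse follows by summing (2). ∎

Taking $k=1$ and $\ell=n$ gives (1). We also obtain the counterpart of the Vapnik–Chervonenkis entropy criterion.

**Corollary 2 (Coarse-Refinement criterion).** *Suppose that $B_p(n)<\infty$ for every $n$. Then*

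$$R_p(n)\to0\quad\Longleftrightarrow\quad B_p(n)/n\to0 .$$

*For each $\alpha>0$, we have $R_p(n)=O(n^{\alpha-1})$ if and only if $B_p(n)=O(n^\alpha)$.*

*Proof.* Use both inequalities of Theorem 5, with $\ell=n$. Each $R_p(m)$ is finite, since it is at most $B_p(m-1)+B_p(m)$. ∎

The capacity $B_p$ depends on the unknown distribution, but it can be replaced by an observed quantity. For i.i.d. data, define the generalization error of the model on $m$ points by

$$\varepsilon_m=\mathbb P\big(\Delta_p(\mathcal N_m,\mathcal N_{m+1})>0\ \big|\ X_1,\dots,X_m\big).$$

Given $2n$ observations, define the empirical capacity

$$\widehat B=\max_{n<m\le2n}\ \max_{0\le s\le m}\ \binom ms^{-1}\sum_{A\subseteq\{1,\dots,m\},\ |A|=s}\beta_{\le p}(\mathcal N(A)).$$

**Theorem 6 (Confidence bound).** *For i.i.d. data, $n\ge4d^2$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\frac1n\sum_{m=n}^{2n-1}\varepsilon_m\le\frac{6d^2\widehat B+4\ln(1/\delta)}n .$$

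The proof is in Appendix B.

We next ask when a neighborhood map generalizes for all distributions at once. Its *growth function* $f(n)$ is the supremum of $\beta_{\le p}$ over the models of all samples with at most $n$ points.

**Theorem 7 (Uniform generalization).** *Let $k=1$, so that $d=p+2$, and suppose that $f(n)<\infty$ for all $n$. The following are equivalent, with suprema taken over all distributions of i.i.d. data.*

- *(i) $\sup\mathbb P\big(\Delta_p(\mathcal N_{n-1},\mathcal N_n)>0\big)\to0$.*
- *(ii) $f(n)+1\le n/(2d^2)$ for at least one $n$.*
- *(iii) $f$ is bounded.*
- *(iv) $\sup R_p(n)=O(1/n)$.*

*In particular, either $f$ is bounded or $f(n)>n/(2d^2)-1$ for every $n$.*

*Proof.* Theorem 5 shows that (iii) implies (iv). Clearly (iv) implies (i), and (iii) implies (ii).

Call $N$ a *jump* if $J=f(N)-f(N-1)\ge1$. A sample $V$ that attains $f(N)$ then has exactly $N$ points, and

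$$\sum_{j\le p}\gamma_j(v)\ge J\qquad\text{for every }v\in V. \tag{11}$$

Corollary 1 gives $NJ\le2d^2(f(N-1)+J)$, and hence $N\le2d^2(f(N-1)+1)$. If (ii) holds at $n$, the first jump $N>n$ would satisfy $N\le2d^2(f(n)+1)\le n$. So there is no such jump, and (iii) holds.

That (i) implies (iii) is proved in Appendix B. ∎

## 6. A persistence perspective on Hierarchical Clustering

An HC model is a family of neighborhood maps $\eta_r$ of order $k$, increasing in a parameter $r$ that ranges over a bounded interval. Assume that each sample has finite barcodes in degrees $j\le p$. Write $\mathrm{Dgm}_j(n)$ for the barcode of $r\mapsto H_j(\mathcal N_n^r)$.

The distance $W_1$ between two barcodes is the least cost of a partial matching. A matched pair of bars costs the length of their symmetric difference, and an unmatched bar costs its length. This is the 1-Wasserstein distance with the $\ell^1$ ground metric. Define

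$$\mathcal W_p(n)=\mathbb E\sum_{j\le p}W_1\big(\mathrm{Dgm}_j(n-1),\mathrm{Dgm}_j(n)\big),\qquad \Pi_p(n)=\mathbb E\int\beta_{\le p}(\mathcal N_n^r)\,dr .$$

Thus $\Pi_p(n)$ is the expected total length of the bars.

**Theorem 8 (HC generalization bound).** *For exchangeable data and $2d^2<\ell\le n$,*

$$\mathcal W_p(n)\le c(d,\ell)\max_{n-\ell\le m\le n}\Pi_p(m),\qquad \Pi_p(n)\le\sum_{m=1}^n\mathcal W_p(m).$$

*If all $\Pi_p(n)$ are finite, then $\mathcal W_p(n)\to0$ if and only if $\Pi_p(n)=o(n)$.*

*Proof.* We use the following result of Bauer and Lesnick [20]. If $I$ is a submodule or a quotient of a pointwise finite-dimensional persistence module $M$, then there is an injection from the bars of $I$ to the bars of $M$ that sends each bar to one containing it. For finite barcodes, this matching shows that

$$W_1(I,M)\le\int(\dim M_r-\dim I_r)\,dr.$$

Apply this twice to the image of $H_j(\mathcal N_{n-1}^\bullet)\to H_j(\mathcal N_n^\bullet)$, which is a quotient of the source and a submodule of the target. The triangle inequality gives

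$$\mathcal W_p(n)\le\mathbb E\int\Delta_p(\mathcal N_{n-1}^r,\mathcal N_n^r)\,dr.$$

The nodes and weights in (9) do not depend on $r$. Taking expectations in its first inequality and integrating therefore bounds the right side by $\sum_ia_i\Pi_p(n-u_i)$. Lemma 3 gives the first claim.

The total lengths of two barcodes differ by at most their $W_1$ distance, which gives the second claim. The equivalence follows as in Corollary 2. ∎

By Remark 1, the theorem applies to the Vietoris–Rips filtration of a sample from any metric measure space.

## 7. Examples and optimality

### 7.1. Constant Betti numbers with infinitely many changes

Let $\mathbb P(X=x)=2^{-x}$ for $x=1,2,\dots$, and put

$$\eta(x)=(0,x-\tfrac12)\cup(x-\tfrac12,x+\tfrac12)\subseteq\mathbb R.$$

These sets are nested, so $\beta_0(\mathcal N_n)=2$ for all $n\ge1$. Each new strict maximum merges the two components and creates another. Choosing $x$ with $n\le2^{x-1}<2n$ shows that, for $n\ge2$, this happens at step $n$ with probability at least $2^{-x}(1-1/n)^{n-1}\ge1/(4en)$.

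So the rate $1/n$ is attained, although the difference of Betti numbers used in [1] is identically zero. Almost surely there are infinitely many changes. Bounded Betti numbers therefore do not imply almost sure consistency.

### 7.2. Rare but large changes

Let $K$ be the join of three discrete copies of the positive integers, with mass proportional to $x^{-2}$ in each copy. A sample that contains $N_1,N_2,N_3\ge1$ distinct values in the three copies has $\beta_2=\prod_i(N_i-1)$. With probability tending to one, this is of order $n^{3/2}$. Yet the probability of seeing a new value tends to zero.

Thus the converse in Corollary 2 holds for the expected number of changed classes, but it would fail for the probability of a change.

### 7.3. The constant is asymptotically optimal

**Theorem 9.** *For $\mathbb F=\mathbb Q$ and $p\ge4$, the constant $2(p+2)^2$ in (10) cannot be replaced by any number smaller than $2(p-3)^2$.*

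*Proof.* Let $g=p-3$, and let $Q(t)=\prod_{i=1}^g(t-r_i)$ be the monic Chebyshev polynomial of $[0,1]$. Then $0<r_i<1$, $\max_{[0,1]}|Q|=Q(1)$ and $Q'(1)=2g^2Q(1)$. We construct open sets whose Betti numbers follow $|Q|$.

*The algebra.* For large $s$, let $V$ be a disjoint union of sets $V^1,\dots,V^g$ of size $s$, and put $e_i=\lfloor r_is\rfloor$. For $v\in V^i$ choose $w_v\in\mathbb Z^{e_i}$, so that any $e_i$ of these vectors are linearly independent. Vandermonde vectors will do. Define

$$F(A)=\bigotimes_{i=1}^g\big[\,\mathbb Z^{A\cap V^i}\to\mathbb Z^{e_i}\,\big],$$

where each factor lies in degrees 1 and 0 and sends $v$ to $w_v$. Each factor has maximal rank. So the rational homology of $F(A)$ lies in a single degree, at most $g$, and has dimension

$$\pi(A)=\prod_i\big||A\cap V^i|-e_i\big|.$$

The complex $F(A)$ is the total complex of a commutative cube of lattices $M_\sigma$, $\sigma\subseteq A$, with maps $M_\sigma\to M_{\sigma\setminus v}$. The $i$-th tensor factor of $M_\sigma$ is $\mathbb Z^{e_i}$, $\mathbb Z$ or $0$, according as $\sigma$ has zero, one or more elements in $V^i$.

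*The spaces.* For a lattice $M$, let $\mathbb T=M\otimes\mathbb R/\mathbb Z$. On the reduced suspension $\Sigma\mathbb T$, take the suspension of the doubling map minus twice the identity, with sums formed in the suspension coordinate. Let $\Phi(M)$ be the mapping cone of this map. This defines a functor to pointed spaces. The map acts on $\tilde H_{q+1}(\Sigma\mathbb T)=\Lambda^q(M\otimes\mathbb Q)$, $q\ge1$, as multiplication by $2^q-2$. Hence $\tilde H_2(\Phi(M))$ and $\tilde H_3(\Phi(M))$ are naturally isomorphic to $M\otimes\mathbb Q$, and the other reduced groups vanish.

Add a vertex $*$ to $V$. For nonempty $\rho\subseteq V\cup\{*\}$, let $Y_\rho=\Phi(M_{\rho\setminus*})$ if $*\in\rho$, and let $Y_\rho$ be a point otherwise. Let $|\rho|$ here denote the geometric simplex on $\rho$. Form $\Omega$ by gluing the products $Y_\rho\times|\rho|$ along faces, using the maps $Y_\rho\to Y_{\rho'}$ for $\rho'\subseteq\rho$. Let $U_v\subseteq\Omega$ be the open set on which the barycentric coordinate of $v$ or of $*$ is positive.

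For $A\ne\varnothing$, a linear homotopy of the barycentric coordinates retracts $U_A$ onto the part of $\Omega$ over the simplex on $A\cup\{*\}$. Collapse the contractible simplex of base points in this part, and filter by the dimension of $\rho$. The first page of the spectral sequence has two nonzero rows, in degrees 2 and 3, each equal to $F(A)\otimes\mathbb Q$. The second page lies in one column, so the sequence degenerates. Since $g+3=p$, we get

$$\beta_{\le p}(U_A)=1+2\pi(A).$$

*The ratio.* By (2), the left side of (10) is at least

$$2s\sum_i\prod_{l\ne i}(s-e_l)=2s^g\big(Q'(1)+o(1)\big).$$

The variables $|V_t\cap V^i|$ are independent binomials with variance at most $s/4$. Hence $\mathbb E\,\pi(V_t)=s^g(|Q(t)|+o(1))$, uniformly in $t$. The maximum in (10) is therefore at most $2s^g(Q(1)+o(1))$. Letting $s\to\infty$ shows that the constant is at least $2g^2$. ∎

## 8. Conclusion

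The Betti numbers of a neighborhood model play the role that entropy and the growth function play in supervised learning. For a fixed distribution, the homological risk tends to zero exactly when the expected Betti numbers are sublinear. Uniform generalization holds exactly when the worst-case Betti numbers are bounded, and total persistence takes over this role for hierarchies. This characterizes the overfitting side of the Coarse-Refinement dilemma. The results do not measure the information lost by a coarse model. It also remains open whether Theorem 6 holds at a single sample size, without the average over $m$.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal N(A)$, $\mathcal N_n$ | model on the subsample $A$, or on the first $n$ points |
| $\kappa_j(v)$, $\gamma_j(v)$ | numbers of degree-$j$ classes destroyed and created by adding $v$ last |
| $\Delta_p$ | number of classes destroyed or created in degrees $\le p$ |
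| $b_j(m)$ | average $j$-th Betti number over subsamples of size $m$ |
| $R_p$, $B_p$, $f$ | homological risk, capacity and growth function |
| $\mathcal W_p$, $\Pi_p$ | Wasserstein risk and expected total persistence |
| $c(d,\ell)$ | $2d^2/(\ell-2d^2)$ |

## Appendix B. Proofs

**Proof of Lemma 3.** We use two classical facts [25]. By the alternation theorem, the monic polynomial of degree $d$ with least maximum modulus on a finite set of at least $d+1$ reals attains that modulus, with alternating signs, at $d+1$ points of the set. By Markov's inequality, every real polynomial $Q$ of degree at most $d$ satisfies

$$\max_{[0,\ell]}|Q'|\le\frac{2d^2}{\ell}\max_{[0,\ell]}|Q|.$$

Let $Q$ be the extremal polynomial for $\Lambda=\{0,2,3,\dots,\ell\}$, and let $u_0<\dots<u_d$ be alternation points. All roots of $Q$ lie in $(u_0,u_d)$, so $|Q|$ is strictly decreasing on $(-\infty,u_0]$. Hence $u_0=0$ and $u_1\ge2$.

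Rescale $Q$ so that $Q(0)=1$. Then $Q=\sum_i(-1)^iL_i$, and $|Q|\le1$ on $\Lambda$. For $i\ge1$ the sign of $L_i(1)$ is $(-1)^{i-1}$. Therefore

$$\sum_{i=0}^da_i=Q(0)-Q(1)\le M:=\max_{[0,\ell]}|Q'|.$$

Every point of $[0,\ell]$ is within distance 1 of $\Lambda$, so $|Q|\le1+M$ on $[0,\ell]$. Markov's inequality gives $M\le(2d^2/\ell)(1+M)$, that is, $M\le c(d,\ell)$. ∎

**Proof of Theorem 6.** Sums run over $n<m\le2n$. Let $I_m$ be the indicator of $\Delta_p(\mathcal N_{m-1},\mathcal N_m)>0$, and put $I=\sum I_m$. We have

$$\mathbb E[2^{-I_m}\mid X_1,\dots,X_{m-1}]=1-\varepsilon_{m-1}/2\le e^{-\varepsilon_{m-1}/2}.$$

Successive conditioning gives

$$\mathbb E\Big[2^{-I}\exp\Big(\tfrac12\sum\varepsilon_{m-1}\Big)\Big]\le1. \tag{12}$$

Let $\mathcal G_m$ be the $\sigma$-algebra of events in $(X_1,\dots,X_{2n})$ that are invariant under permutations of the first $m$ coordinates. Then $\mathcal G_m\subseteq\mathcal G_{m-1}$, and $I_m$ is $\mathcal G_{m-1}$-measurable. The variable $\lambda_m=\mathbb E[I_m\mid\mathcal G_m]$ is the fraction of the first $m$ points whose deletion from $\mathcal N_m$ changes homology in degrees $\le p$. Theorem 4, with sample size $m$ and $\ell=m$, gives $\lambda_m\le4d^2\widehat B/m$.

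Since $\mathbb E[2^{I_m}\mid\mathcal G_m]=1+\lambda_m\le e^{\lambda_m}$, conditioning on $\mathcal G_{n+1},\dots,\mathcal G_{2n}$ in turn gives

$$\mathbb E\Big[2^{I}\exp\Big(-\sum\lambda_m\Big)\Big]\le1. \tag{13}$$

By the Cauchy–Schwarz inequality, (12) and (13) imply

$$\mathbb E\exp\Big(\tfrac14\sum\varepsilon_{m-1}-\tfrac12\sum\lambda_m\Big)\le1.$$

So, with probability at least $1-\delta$,

$$\sum\varepsilon_{m-1}\le2\sum\lambda_m+4\ln(1/\delta)\le(8\ln2)\,d^2\widehat B+4\ln(1/\delta).$$

Finally, $8\ln2<6$. ∎

**Proof of Theorem 7, (i) implies (iii).** Suppose that $f$ is unbounded. Take a jump $N$ and a sample $V$ satisfying (11). Its points are distinct, since deleting a repeated point changes nothing. Let $C$ be the complex of Lemma 1. For $A\subseteq V$, put

$$C^v(A)=C(A\cup v)/C(A\setminus v).$$

Call $v$ *active at $A$* if $C^v(A)$ has homology in some degree $\le p$. In that case $\Delta_p(\mathcal N(A\setminus v),\mathcal N(A\cup v))>0$. By (11), every $v$ is active at $V$.

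Color $V$ with the $d=p+2$ colors $0,\dots,p+1$. For $I\subseteq\{1,\dots,p+1\}$, let $A_I$ be the set of points with color in $I\cup\{0\}$. We claim that each $v$ is active at $A_I$ for some proper subset $I$.

Consider the total complex of the cube of inclusions,

$$\bigoplus_I C^v(A_I)\big[p+1-|I|\big],$$

and filter it by the degree in $C$. A summand $(C_\sigma)_q$ with $q\le p$ and $v\in\sigma$ involves at most $p$ points other than $v$. These miss at least one of the colors $1,\dots,p+1$. The summand therefore contributes a cube of identity maps of positive dimension, which is acyclic. Summands with $q>p$ lie in total degree greater than $p$. So the total complex has no homology in degrees $\le p$.

If the claim failed, the quotient of the total complex by its subcomplex $C^v(V)$ would have no homology in degrees $\le p+1$. The long exact sequence would then show that $v$ is not active at $V$, a contradiction.

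Now choose the colors independently and uniformly. Then $A_I$ has the law of $V_t$ with $t=(|I|+1)/d$. There are fewer than $2^{p+1}$ proper subsets $I$. So for some $t\in[1/d,1-1/d]$,

$$\frac1N\sum_{v\in V}\mathbb P(v\text{ is active at }V_t)\ge2^{-p-1}.$$

Draw $X_1,X_2,\dots$ uniformly from $V$. Let $\nu$ be an independent Poisson variable with mean $-N\ln(1-t)\ge N/d$. The set of values of $X_1,\dots,X_\nu$ has the law of $V_t$. The event $v\notin V_t$ has probability at least $1/d$ and is independent of whether $v$ is active at $V_t$. Hence

$$\mathbb P\big(\Delta_p(\mathcal N_\nu,\mathcal N_{\nu+1})>0\big)\ge2^{-p-1}/d .$$

As $N\to\infty$ along the jumps, $\nu\to\infty$ in probability. This contradicts (i). ∎
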